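# The Cost of Hidden Weights in Federated Learning with Across-Silo User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning with user-level differential privacy, each user's update is scaled by a weight that depends on the user's records in other silos. The weight must therefore stay hidden from the silo that applies it. The protocol of Kato et al. spends a Paillier exponentiation on each pair of one of $n$ users and one of $d$ parameters, and they leave its extension to large models open. We show that the product $nd$ is inherent, although the result is released with Gaussian noise of norm about $\sigma\sqrt d$.

Suppose $n\ge5\sigma\sqrt d$ and one aggregation round is statistically secure against one semi-honest silo, with error $\eta\ge e^{-d}$. Put $\Lambda=\log_2\big(\min\{\sqrt n,n/\sqrt d\}/(\sigma\eta)\big)$. As $\eta\to0$ and $\Lambda\to\infty$, the silo must send $(1-o(1))\,nd\Lambda$ bits in the worst case, even if every other party is trusted. This is tight when $n\ge d$ or $\eta$ is negligible in $d$. For black-box additively homomorphic encryption, it becomes a lower bound on ciphertext multiplications.

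If the silo's view only has to satisfy Rényi differential privacy at a constant level, mean squared error $O(\sigma^2d)$ still requires $\frac{nd}2\log_2\frac n{\sigma^2d}-O(nd)$ bits, which is tight for $n\ge\sigma^2d$. For $n\ll d$ this relaxation does help. With a trusted helper, $\tilde O(n^2+d)$ bits suffice, at the price of a factor $O(m)$ in the Rényi bound towards each of the $m$ silos.

## 1 Introduction

In cross-silo federated learning (FL), one person may have records at several institutions. Kato, Xiong, Takagi, Cao and Yoshikawa [1] obtain user-level differential privacy (DP) in this setting by clipping and weighting each user's update in each silo. Their best method, ULDP-AVG-w, uses the fraction of the user's records that the silo holds as the weight. This fraction tells a silo about its customers' dealings elsewhere, so their private weighting protocol applies it under encryption.

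Hiding the weights is expensive. A silo that knew them would send one vector of length $d$. In the private protocol it processes all $nd$ entries of its per-user updates homomorphically. Kato et al. identify this step as their bottleneck, ask for protocols that scale to deep models, and suggest trusted hardware as a possible route.

There is reason to expect large savings. One user's update has norm at most $1$, whereas the noise has norm about $\sigma\sqrt d$. In cross-device FL with a trusted server, this allows each update to be compressed to a length essentially independent of $d$ [3], even while preserving the exact Gaussian output distribution [4]. This leads to our question: *can the noise that protects the users also pay for hiding their weights?*

Under the security goal of [1], which is that a silo learns nothing beyond the released update, the answer is no. Our contributions are as follows.

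- For $n\ge5\sigma\sqrt d$, we prove a lower bound on the bits that a silo sends in a statistically secure round (Theorem 2). It allows any interaction, preprocessing and trusted helpers. It matches a rounding baseline (Theorem 1) in the leading constant when the error $\eta\ge e^{-d}$ is negligible in $d$.
- We prove a lower bound that assumes only DP towards the silo and small mean squared error (Theorem 3). It is tight for $n\ge\sigma^2d$ at a constant privacy level, and it adds up over rounds.
- In an ideal model of additively homomorphic encryption, and for small $\eta$, we determine up to a constant factor how many ciphertext multiplications a low-communication protocol needs (Theorem 4).
- We show that DP leakage to the silos, together with a trusted helper, removes the product $nd$ when $n\ll d$ (Theorem 5).

We are not aware of an earlier lower bound for this task. All proofs are in the Appendix.

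## 2 Background & Preliminaries

### 2.1 Weighted aggregation in cross-silo FL

There are $m\ge2$ silos and $n$ users. Silo $s$ holds $k_{s,u}$ records of user $u$. We assume $\sum_sk_{s,u}\le N_{\max}$, where $N_{\max}\ge3$. The silo also holds a matrix $\Delta_s\in\mathbb R^{d\times n}$ of clipped updates. Its column $\Delta_{s,u}$ has norm at most $1$, and is zero if $k_{s,u}=0$. Define

$$w_{s,u}=\frac{k_{s,u}}{\sum_{s'}k_{s',u}},\qquad X=\sum_s\Delta_sw_s,$$

with $0/0=0$. One round of ULDP-AVG-w releases $X+\mathcal N(0,\sigma^2I)$. We assume $\sigma\ge1$ throughout.

Since $\|X\|\le n$, the signal can exceed the noise only if $n\gtrsim\sigma\sqrt d$. Information is measured in bits and $\log$ has base 2, but KL and Rényi divergences are in nats.

### 2.2 Differential privacy and information inequalities

A mechanism is $(\alpha,\rho)$-RDP if the Rényi divergence of order $\alpha>1$ between its outputs on neighboring inputs is at most $\rho$ [14]. The KL divergence is then also at most $\rho$. Two Gaussians with equal covariance and Mahalanobis distance $x$ have Rényi divergence $\alpha x^2/2$. Their total variation (TV) distance lies between $\min\{x,1\}/3$ and $x$. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$.

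**Lemma 1** (Entropy bound [15]). *For a random vector $V\in\mathbb R^D$, side information $U$ and any function $f$,*

$$\mathbb E\|V-f(U)\|^2\ge\frac D{2\pi e}\,2^{2h(V\mid U)/D}.$$

**Lemma 2** (Continuum Fano inequality [16]). *Suppose every ball of radius $t$ contains $V$ with probability at most $p\le1$, and $\Pr[\|V-V'\|<t]\ge1-\gamma$. Then $I(V;V')\ge(1-\gamma)\log(1/p)-1$.*

**Lemma 3** (Pippenger [17]). *Any $d$ monomials in $n$ variables with $\ell$-bit exponents can be evaluated with*

$$O\Big(\frac{nd\ell}{\log(nd\ell)}+\min\{n,d\}\,\ell+\max\{n,d\}\Big)$$

*multiplications.*

### 2.3 The cost of private aggregation

Without noise, multiplying a matrix by a hidden vector includes single-server private information retrieval (PIR). Information-theoretic PIR requires sending the whole database [5]. Nearly linear lower bounds are also known for public-key operations in PIR [6], and linear bounds for retrieval with DP access patterns [7]. These results concern retrieval of a stored item. They do not settle our problem, because an output that is only approximate can make secure computation exponentially cheaper [8, 9].

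For unweighted DP sums with small $\varepsilon$, the cost per client is $\tilde O(n\varepsilon^2)$ bits with a trusted server [3]. Under secure aggregation it is $\tilde\Theta(\min\{n^2\varepsilon^2,d\})$ bits for unbiased estimates [2]. Both bounds become independent of $d$ for large models.

McGregor et al. [10] showed that inner products have error $\tilde\Omega(\sqrt n)$ when both parties' inputs are protected by DP. Haitner et al. [11] treat the computational version. Theorem 3 is related, but it protects only one side and trades error against communication. Epasto, Lyu and Manurangsi [12] derive memory lower bounds from contribution capping, which is a different resource and a different obstruction.

Our proofs start from the rectangle property of transcripts, as in [10, 13]. Making secure computation cheaper by allowing DP leakage is an established idea; see, for example, [18].

## 3 Framework

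### 3.1 Trust model and Assumptions

Besides the silos, a protocol may use any number of helpers, such as servers or enclaves. It may also use correlated randomness that is independent of the inputs. Local computation is unrestricted and the number of messages is finite. At the end, every silo receives the output $Y$, just as it receives the next model in [1].

The *upload* of a silo is the expected number of bits that it sends to all other parties, maximized over inputs. Its messages are prefix-free, and their timing and addressing carry no uncounted information. Messages to the silo are free and may be real-valued.

Our lower bounds require privacy against **one semi-honest silo only**. They therefore cover honest-majority secret sharing and enclaves, where the upload includes the data fed to the enclave.

The *view* of a silo consists of its input, its private coins and its *transcript* $\Pi$. The transcript contains its share of the correlated randomness and all messages it sends or receives, including $Y$.

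**Lemma 4.** *Suppose a silo's input is independent of the other inputs. Given $\Pi$, its input and coins are independent of the other inputs. Moreover, the mutual information between its input and $\Pi$ is at most its upload.*

### 3.2 Privacy definitions

Our first definition is standard simulation security. It allows the silo to know part of the noise, as it does in [1].

**Definition 1** ($\eta$-security). A protocol is *$\eta$-secure against a silo* if there are $\sigma_0\in(0,\sigma]$, a function $\zeta$ of the silo's view, and a simulator $\mathsf{Sim}$ with the following property. On every input, $(\text{view},\zeta,Y)$ is within TV distance $\eta$ of

$$\big(\mathsf{Sim}(\text{silo's input},\zeta^*,Y^*),\ \zeta^*,\ Y^*\big),$$

where $\zeta^*\sim\mathcal N(0,(\sigma^2-\sigma_0^2)I)$ and $Y^*=X+\zeta^*+\mathcal N(0,\sigma_0^2I)$.

In ULDP-AVG-w, $\sigma_0^2=(1-1/m)\sigma^2$. A protocol whose output lies on a fine grid fits this definition once the server adds uniform noise within the grid cell.

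The second definition is much weaker and does not prescribe the output distribution.

**Definition 2** (DP towards a silo). A protocol is *$(\alpha,\rho)$-RDP*, or *$(\varepsilon,\delta)$-DP*, *towards a silo* if the silo's view has that property for the following neighbors: inputs that agree on this silo and differ only in one user's records and updates elsewhere.

### 3.3 Baseline method: rounding

The baseline sends everything to a trusted helper, using stochastic rounding [19].

> **Algorithm 1** (precision $\Gamma>0$)
> 1. Each silo rounds every entry of $\Delta_s$, independently and without bias, to an adjacent multiple of $h=1/(\Gamma\sqrt d)$.
> 2. It sends its counts and the rounded matrix $\hat\Delta_s$ to the helper.
> 3. The helper announces $Y=\sum_s\hat\Delta_sw_s+\mathcal N(0,\sigma^2I)$.

**Theorem 1.** *In Algorithm 1, each silo uploads at most $nd(\log(\Gamma+2)+4)+n\lceil\log(N_{\max}+1)\rceil$ bits. In addition:*

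1. *$\mathbb E\|Y-X\|^2\le\sigma^2d+n/(4\Gamma^2)$.*
2. *For every $\alpha>1$, the protocol is $(\alpha,2\alpha(1+1/\Gamma)^2/\sigma^2)$-RDP towards each silo. Its output has a quarter of this RDP parameter under addition or removal of a user.*
3. *The protocol is $\sqrt n/(\sigma\Gamma)$-secure against each silo.*

The counts cost $O(n\log N_{\max})$ bits once. We leave this term out when discussing tightness.

## 4 Lower Bounds for Private Weighting

### 4.1 Secure weighting

**Theorem 2.** *Let $n\ge5\sigma\sqrt d$ and $e^{-d}\le\eta\le2^{-11}$, and put*

$$L=\min\{\sqrt n,\ n/\sqrt d\},\qquad \Lambda=\log\frac L{\sigma\eta}.$$

*If a protocol is $\eta$-secure against a silo, then for every $\gamma\in[48\eta,1/16]$ the upload $B$ of that silo satisfies*

$$B\ \ge\ (1-16\gamma)\,nd\,\big(\Lambda-2\log(1/\gamma)-12\big)-1 .$$

*In particular, $B\ge\frac12nd(\Lambda-22)-1$. If $\eta\to0$ and $\Lambda\to\infty$, then $B\ge(1-o(1))\,nd\Lambda$.*

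**Proof idea.** A second silo adds a random vector to the sum. This vector hides the weights, so the output reveals almost nothing about them. Security then determines what the first silo may believe about that vector, as a function of the weights. This belief depends on its matrix, but by Lemma 4 it can also be computed from the transcript alone. The transcript must therefore determine the matrix to Frobenius accuracy about $\sigma\eta$, far below the noise norm $\sigma\sqrt d$.

**Comparison to the baseline.** With $\Gamma=\sqrt n/(\sigma\eta)$, Algorithm 1 uses $\Lambda+\frac12\max\{0,\log(d/n)\}+O(1)$ bits per entry for $\Lambda\ge0$. The asymptotic bound is thus tight, including its constant, if $n\ge d$ or $\eta=d^{-\omega(1)}$.

For a concrete case, take the MNIST dimensions in [1]: $n=10^4$, $d=2\cdot10^4$ and $\sigma=5$. With $\eta=2^{-40}$ and $\gamma=2^{-7}$, the worst-case cost lies between 15 and 49 bits per user and parameter.

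**Remark 1.** The bound does not follow from output precision or from the PIR argument alone. By channel simulation [4], a silo can convey $\Delta_{s,u}+\mathcal N(0,\sigma^2I/n)$ in $O(1+n/\sigma^2)$ bits. A helper can then apply the weights and add the missing noise. The output is exactly $\mathcal N(X,\sigma^2I)$, the silo learns nothing before it is announced, and the cost does not depend on $d$. What fails is joint security: the silo can correlate the output with the noisy vectors it sent. Theorem 2 shows that every repair must give up the compression.

### 4.2 Differentially private weighting

We now allow leakage, bias and any output distribution. We also allow $T$ rounds, with fixed counts and arbitrary updates in each round.

**Theorem 3.** *Suppose a protocol outputs $Y_1,\dots,Y_T$ with $\frac1T\sum_t\mathbb E\|Y_t-X_t\|^2\le\mathcal E$ on every input. Let $B$ be the total upload of a silo.*

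1. *If the whole protocol is $(\alpha,\rho)$-RDP towards that silo for some $\alpha>1$, then*
$$B\ge\frac{Tnd}2\log\frac n{69\,e^{\rho}\,\mathcal E}.$$
2. *If it is $(\varepsilon,\delta)$-DP towards that silo, with $\delta<1$, and $a=(1-\delta)e^{-\varepsilon}$, then*
$$B\ge\frac{aTnd}2\log\frac{an}{69\,\mathcal E}.$$

**Comparison to the baseline.** Let $T=1$ and $n\ge\sigma^2d$. Algorithm 1 with $\Gamma=\sqrt{n/(\sigma^2d)}$ has error at most $\frac54\sigma^2d$ and is $(2,16/\sigma^2)$-RDP towards each silo. Among protocols with these two guarantees, the optimal upload is therefore

$$\frac{nd}2\log\frac n{\sigma^2d}\pm O(nd).$$

### 4.3 Homomorphic encryption

Paillier encryption escapes these communication bounds because its security is computational. When it is used as a black box, the cost reappears as computation.

We use an *ideal encryption model* in the style of Maurer [20]. A trusted party keeps a list of at most $K$ integers, and the silo sees only their positions. The silo can ask for the sum or difference of two entries to be appended to the list. Each such request corresponds to one Paillier ciphertext multiplication or division, and exponentiation is built from these requests.

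Let $G$ be the worst-case expected number of requests. Let $B_0$ count all other bits that the silo supplies, including plaintexts it encrypts and the positions of ciphertexts it sends.

**Theorem 4.** *In this model, Theorems 2 and 3 hold with $B$ replaced by $B_0+G(2\lceil\log K\rceil+2)$.*

*Assume further the hypotheses of Theorem 2 and $\Lambda\ge\max\{72,\log(nd)\}$. Then every $\eta$-secure protocol with $K\le(nd\Lambda)^{O(1)}$ and $B_0\le nd\Lambda/4$ has*

$$G=\Omega\!\left(\frac{nd\Lambda}{\log(nd\Lambda)}\right).$$

*There is an $\eta$-secure protocol with $G$ of this order and $B_0=O(n\log N_{\max}+d\log(nd\Lambda))$.*

When $\Lambda=\Theta(\log(nd))$, this is a constant number of multiplications per entry. So the exponentiation that [1] spends on each entry can be replaced by a constant number of multiplications, but in this model the dependence on $nd$ remains.

**Remark 2.** As printed, Protocol 1 of [1] needs a correction to meet its security goal. It scales the weights by $C=\mathrm{lcm}(1,\dots,N_{\max})$ and adds noise that is an integer multiple of $C$. The decrypted sum modulo $C$ is therefore free of noise. Suppose a user has one record in each of two silos, with encoded updates $1$ and $0$ in some coordinate. That user shifts the residue by $C/2$, which a server that knows the other users' data detects with certainty. The noise must be drawn at the resolution of the weighted sum.

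## 5 Weighting with Differentially Private Leakage

Theorem 3 says nothing when $n<\sigma^2d$. Some restriction of this kind is necessary. In the next protocol, a silo receives noisy weights whose covariance is adapted to its updates. It then completes the resulting error to isotropic Gaussian noise.

> **Algorithm 2** (error $0<\eta<1$; put $\tau=\sigma/\sqrt m$)
> 1. Silo $s$ rounds the entries of $\Delta_s^\top\Delta_s$ symmetrically to the nearest multiples of $1/n$ and adds $I$. It sends this matrix $H_s$ and its counts to the helper.
> 2. The helper returns $\hat w_s=w_s+\mathcal N(0,\tau^2H_s^{-1})$.
> 3. The silo draws $y_s=\Delta_s\hat w_s+\mathcal N\big(0,\tau^2(I-\Delta_sH_s^{-1}\Delta_s^\top)\big)$. It sends the cell containing $y_s$ in a grid of width $\eta\tau/(md)$.
> 4. The helper picks a uniform point in each cell and announces their sum.

**Theorem 5.** *The output of Algorithm 2 is within TV distance $\eta$ of $\mathcal N(X,\sigma^2I)$. The protocol is $(\alpha,3m\alpha/\sigma^2)$-RDP towards each silo for every $\alpha>1$. Each silo uploads $O\big((n^2+d)\log(nmd/\eta)+n\log N_{\max}\big)$ bits.*

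In the ideal computation, a silo that knows its noise share has RDP parameter $2\alpha m/((m-1)\sigma^2)$. Algorithm 2 loses a factor $3(m-1)/2$ against this, which is $1.5$ for two silos. For $5\sigma\sqrt d\le n\ll d$, it saves a factor $d/n$, up to logarithms, over any protocol secure in the sense of Theorem 2.

## 6 Conclusion

When $n\ge5\sigma\sqrt d$, statistically secure weighting costs a silo essentially its whole matrix of per-user updates. Trusted hardware, an honest majority and black-box Paillier encryption do not remove the product $nd$. Allowing DP leakage does not remove it when $n\gg\sigma^2d$, but does when $n\ll d$.

Our bounds treat the updates as arbitrary vectors. They do not exclude savings from structured updates, from uploading short raw records once, or from cryptography outside the model of Section 4.3. Two gaps remain. Theorems 1 and 2 differ by a term $\frac12\log(d/n)$ per entry when $n<d$. The optimal cost under Definition 2 for $n<\sigma^2d$ is also open, including whether the factor $m$ in Theorem 5 can be avoided.

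## References

[1] F. Kato, L. Xiong, S. Takagi, Y. Cao, M. Yoshikawa. ULDP-FL: Federated learning with across-silo user-level differential privacy. arXiv:2308.12210.

[2] W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML 2022.

[3] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. NeurIPS 2023.

[4] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024.

[5] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. JACM, 1998.

[6] J. Dujmovic, M. Hajiabadi. Lower-bounds on public-key operations in PIR. EUROCRYPT 2024.

[7] S. Patel, G. Persiano, K. Yeo. What storage access privacy is achievable with small overhead? PODS 2019.

[8] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, R. Wright. Secure multiparty computation of approximations. ACM Trans. Algorithms, 2006.

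[9] P. Indyk, D. Woodruff. Polylogarithmic private approximations and efficient matching. TCC 2006.

[10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[11] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629.

[12] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209.

[13] E. Kushilevitz. Privacy and communication complexity. SIAM J. Discrete Math., 1992.

[14] I. Mironov. Rényi differential privacy. CSF 2017.

[15] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[16] J. Duchi, M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

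[17] N. Pippenger. On the evaluation of powers and monomials. SIAM J. Comput., 1980.

[18] A. Groce, P. Rindal, M. Rosulek. Cheaper private set intersection via differentially private leakage. PoPETs 2019.

[19] A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML 2017.

[20] U. Maurer. Abstract models of computation in cryptography. IMA Cryptography and Coding, 2005.

## Appendix A: Proofs

### A.1 Proof of Lemma 4

Merge all other parties into one. Let $U$ be the silo's input and private coins. Let $V$ be the other inputs together with all randomness of the merged party.

Initially the transcript contains only the silo's share of the correlated randomness. This share is independent of $U$, and $U,V$ are independent given it. Each new message is a function of the transcript and of only one of $U,V$. By induction, $U$ and $V$ remain independent given the transcript.

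It follows that a message to the silo has zero conditional mutual information with the silo's input. A message from the silo contributes at most its conditional entropy, which is at most its expected length. The chain rule completes the proof. ∎

### A.2 Proof of Theorem 1

A rounded column has norm at most $1+h\sqrt d=1+1/\Gamma$. The cubes of side $h$ centered at the possible rounded columns are disjoint and lie in a ball of radius $1+1.5/\Gamma$. By the volume bound, there are at most $(\sqrt{2\pi e}\,(\Gamma+1.5))^d$ of them. Encoding each column by its index gives the upload bound.

Put $\hat X=\sum_s\hat\Delta_sw_s$. The rounding errors are independent, centered and of variance at most $h^2/4$. Since $\sum_{s,u}w_{s,u}^2\le n$,

$$\mathbb E\|\hat X-X\|^2\le ndh^2/4=n/(4\Gamma^2).$$

This proves part 1.

For part 2, fix all rounding coins. A user contributes a vector of norm at most $1+1/\Gamma$ to $\hat X$, and changing the user's data moves $\hat X$ by at most twice that amount. The Gaussian formula gives both claims.

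For part 3, take $\sigma_0=\sigma$ and $\zeta=0$. The simulator draws fresh rounding coins and appends $Y^*$. The TV distance is at most $\mathbb E\|\hat X-X\|/\sigma\le\sqrt n/(\sigma\Gamma)$. ∎

### A.3 Proof of Theorem 2

Call the silo in question silo 1. Put

$$b=\frac n{5\sqrt d}\ge\sigma,\qquad r=\min\Big\{1,\frac{24\gamma b}{\sqrt n}\Big\},\qquad t=\frac{68\sigma\eta}\gamma .$$

Note that $r\sqrt n\ge\gamma L$.

**The inputs.** Draw three independent objects:

- a matrix $\Delta\in\mathbb R^{d\times n}$ with independent entries uniform on $[-r/\sqrt d,\,r/\sqrt d]$;
- a uniform vector $Z\in\{\pm1\}^n$;
- a mask $M\sim\mathcal N(0,b^2I_d)$.

Silo 1 holds one record of every user and the matrix $\Delta$. Silo 2 holds one record of $u$ if $Z_u=1$, and two otherwise. The other silos are empty. The weights of silo 1 are therefore

$$W_u=\tfrac5{12}+\tfrac1{12}Z_u\in\{\tfrac12,\tfrac13\}.$$

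If $\|M\|\le n/2$, silo 2 uses the updates $M/(n(1-W_u))$. These have norm at most $1$, and they give $X=\Delta W+M$. Otherwise silo 2 uses zero updates. Since $b(\sqrt d+\sqrt{2d})\le n/2$, Gaussian concentration shows that this second case has probability at most $e^{-d}\le\eta$.

Write $A=(\Delta,\zeta)$ and $R=(Z,M)$. Let $P$ be the law of $(A,R,\Pi)$ in the real protocol. Let $P^*$ be its law in the ideal experiment, in which $\zeta=\zeta^*$,

$$Y=\Delta W+M+\zeta+\mathcal N(0,\sigma_0^2I)$$

for every $M$, and $\Pi$ is the simulated transcript together with this $Y$. Then $\mathrm{TV}(P,P^*)\le2\eta$.

**Step 1: the transcript determines the ideal posterior.** Let $Q_{A,Y}$ be the law of $R$ given $(A,Y)$ under $P^*$. Bayes' formula defines it for all arguments. The simulator sees only $(A,Y)$, so under $P^*$ this is also the law of $R$ given $(A,\Pi)$.

Under $P$, Lemma 4 shows that the law of $R$ given $(A,\Pi)$ is $P_{R\mid\Pi}$. Hence

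$$\mathbb E_P\,\mathrm{TV}(P_{R\mid\Pi},Q_{A,Y})\le\mathrm{TV}(P,P^*)+\mathrm{TV}(P^*_{A,\Pi},P_{A,\Pi})\le4\eta .$$

Draw $A'=(\Delta',\zeta')$ from $P_{A\mid\Pi}$, independently of $A$ given $\Pi$. By the triangle inequality,

$$\mathbb E\,\mathrm{TV}(Q_{A,Y},Q_{A',Y})\le8\eta. \tag{1}$$

**Step 2: close posteriors force close weighted sums.** Put $\lambda=b^2/(b^2+\sigma_0^2)\ge1/2$. Under $Q_{A,Y}$, the law of $M$ given $Z$ is

$$\mathcal N\big(\lambda(Y-\zeta-\Delta W),\ \lambda\sigma_0^2I\big).$$

Define $V(Z)=(\Delta-\Delta')W+\zeta-\zeta'$. The conditional Gaussians for $A$ and $A'$ have Mahalanobis distance

$$\frac{\sqrt\lambda\,\|V(Z)\|}{\sigma_0}\ge\frac{\|V(Z)\|}{\sqrt2\,\sigma}.$$

For any two laws $Q,Q'$ of $(Z,M)$,

$$\mathbb E_{Z\sim Q}\,\mathrm{TV}(Q_{M\mid Z},Q'_{M\mid Z})\le2\,\mathrm{TV}(Q,Q').$$

So if $Z$ is drawn from $Q_{A,Y}$, inequality (1) gives

$$\mathbb E\min\Big\{1,\frac{\|V(Z)\|}{\sqrt2\,\sigma}\Big\}\le48\eta.$$

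Since $48\eta/\gamma\le1$ and $48\sqrt2\le68$, Markov's inequality yields

$$\Pr[\|V(Z)\|\ge t]\le\gamma. \tag{2}$$

**Step 3: the posterior of the weights is almost uniform.** Under $P^*$, the vector $Z$ is independent of $A$. Given $(A,Z)$, the output is Gaussian with variance at least $b^2$ in each coordinate, and its mean depends on $Z$ through $\Delta Z/12$. Compare it with the same Gaussian without that term. In nats, this gives

$$I(Z;A,Y)\le\frac{\mathbb E\|\Delta Z\|^2}{288\,b^2}\le\frac{nr^2}{288\,b^2}.$$

By Pinsker's inequality, the $Z$-marginal of $Q_{A,Y}$ has expected TV distance at most $r\sqrt n/(24b)\le\gamma$ from uniform. Under $P$, this expectation is at most $\gamma+2\eta\le2\gamma$.

Let $Z'$ be uniform and independent of $(A,A',\Pi)$. Then (2) implies

$$\Pr[\|V(Z')\|\ge t]\le3\gamma. \tag{3}$$

**Step 4: the two matrices are close.** Fix $A$ and $A'$, and put $F=\Delta-\Delta'$. Then $V(Z')=c+FZ'/12$ for a fixed vector $c$, so

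$$\mathbb E\|V(Z')\|^2\ge\|F\|_{\mathrm F}^2/144.$$

Multiplying $c$ by an independent random sign does not change the law of $\|V(Z')\|$. Expanding the fourth moment of the resulting Rademacher sum gives $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. The Paley–Zygmund inequality now yields

$$\Pr_{Z'}\big[\|V(Z')\|\ge\|F\|_{\mathrm F}/24\big]\ge3/16.$$

Together with (3), this gives $\Pr[\|\Delta-\Delta'\|_{\mathrm F}\ge24t]\le16\gamma$.

**Step 5: counting.** A Frobenius ball of radius $24t$ contains $\Delta$ with probability at most

$$\left(\frac{24t\sqrt{2\pi e/(nd)}}{2r/\sqrt d}\right)^{nd}\le\left(\frac{50t}{r\sqrt n}\right)^{nd}\le\left(\frac{2^{12}\sigma\eta}{\gamma^2L}\right)^{nd}.$$

If the last expression exceeds $1$, the claimed bound is negative and there is nothing to prove. Otherwise, Lemma 4, data processing and Lemma 2 give

$$B\ge I(\Delta;\Pi)\ge I(\Delta;\Delta')\ge(1-16\gamma)\,nd\,\big(\Lambda-2\log(1/\gamma)-12\big)-1.$$

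The two special cases follow by taking $\gamma=1/32$ and $\gamma=\max\{48\eta,1/\Lambda\}$. ∎

### A.4 Proof of Theorem 3

Stack the $T$ rounds into vectors of dimension $D=Td$. Silo 1 holds one record of each user. Its matrix $\Delta\in\mathbb R^{D\times n}$ has independent entries uniform on $[-1/\sqrt d,1/\sqrt d]$.

Independently, draw $Z$ uniformly from $\{\pm1\}^n$. Silo 2 holds no record of $u$ if $Z_u=1$. Otherwise it holds one record, with zero updates. The other silos are empty. Then $X=\Delta W$, where $W_u=3/4+Z_u/4$. Flipping one sign $Z_u$ gives neighbors in the sense of Definition 2.

Define

$$v_u=\mathrm{Var}(Z_u\mid Z_{-u},\Delta,\Pi),\qquad a_u(\pi)=\mathbb E[v_u\mid\Pi=\pi]\in[0,1],$$

$$I_u(\pi)=D\log(2/\sqrt d)-h(\Delta_u\mid\Delta_{u+1},\dots,\Delta_n,\Pi=\pi).$$

The uniform distribution maximizes entropy on a cube, so $I_u\ge0$. By the chain rule and Lemma 4,

$$\sum_u\mathbb E\,I_u(\Pi)=I(\Delta;\Pi)\le B.$$

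**The error given a transcript.** Condition on $\Pi=\pi$, and let bars denote conditional means. Then $Y$ is fixed, and $\Delta$ and $Z$ are independent. Taking the variance first in $\Delta$ and then in $Z$ gives

$$\mathbb E\|Y-\Delta W\|^2\ge\mathbb E\|(\Delta-\bar\Delta)W\|^2\ge\tfrac1{16}\,\mathbb E\|(\Delta-\bar\Delta)(Z-\bar Z)\|^2 .$$

Apply Gram–Schmidt to the random variables $Z_1-\bar Z_1,\dots,Z_n-\bar Z_n$. This gives

$$Z-\bar Z=\sum_u\xi_uc_u,$$

where the $\xi_u$ are uncorrelated scalar functions of $Z$. Each $c_u$ is a fixed vector with entry $1$ in position $u$ and zeros before it.

The variable $\xi_u$ is the error of a predictor of $Z_u$ from $Z_1,\dots,Z_{u-1}$. Therefore $\mathbb E\xi_u^2\ge a_u(\pi)$.

Similarly, $(\Delta-\bar\Delta)c_u$ is the error of a predictor of $\Delta_u$ from $\Delta_{u+1},\dots,\Delta_n$. Lemma 1 gives

$$\mathbb E\|(\Delta-\bar\Delta)c_u\|^2\ge\frac{2T}{\pi e}\,2^{-2I_u(\pi)/D}.$$

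The cross terms vanish, because the $\xi_u$ are uncorrelated and independent of $\Delta$. Average over the transcript, divide by $T$, and use $8\pi e<69$. We obtain

$$69\,\mathcal E\ \ge\ \sum_u\mathbb E\big[a_u(\Pi)\,2^{-2I_u(\Pi)/D}\big]. \tag{4}$$

**Using privacy.** Fix $\Delta$ and $Z$. Let $p$ be the density of $\Pi$, and let $p'$ be its density after flipping $Z_u$. Then $v_u=4pp'/(p+p')^2$.

For part 1, observe that

$$\mathbb E_p\ln v_u=2\,\mathrm{KL}\big(p\,\big\|\,\tfrac{p+p'}2\big)-\mathrm{KL}(p\,\|\,p')\ge-\rho .$$

By Jensen's inequality, $\mathbb E\ln a_u(\Pi)\ge-\rho$. A second application of Jensen's inequality, to (4), gives

$$69\,\mathcal E\ge n\,e^{-\rho}\,2^{-2B/(nD)}.$$

Rearranging proves part 1.

For part 2, $(\varepsilon,\delta)$-DP implies $\mathrm{TV}(p,p')\le1-a$. Averaging over the two values of $Z_u$, the mean of $v_u$ is

$$\int\frac{2pp'}{p+p'}\ge\int\min\{p,p'\}\ge a.$$

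Thus $S=\sum_u\mathbb E\,a_u(\Pi)\ge an$. Apply Jensen's inequality to (4) with weights $a_u/S$, and use $a_uI_u\le I_u$. This gives

$$69\,\mathcal E\ge S\,2^{-2B/(SD)}\ge an\,2^{-2B/(anD)}.$$

Rearranging proves part 2. ∎

### A.5 Proof of Theorem 4

Treat the party that keeps the list as a helper. A request is then a message containing an operation code and two positions, so it has at most $2\lceil\log K\rceil+2$ bits. This proves the first claim.

For $\Lambda\ge72$, Theorem 2 gives $B\ge nd\Lambda/3$. If $B_0\le nd\Lambda/4$, the requests account for at least $nd\Lambda/12$ bits. This proves the lower bound on $G$.

For the upper bound, we evaluate Algorithm 1 homomorphically with $\Gamma=\sqrt n/(\sigma\eta)$. The helper receives the counts and lists the integers $Cw_{s,u}$, where $C=\mathrm{lcm}(1,\dots,N_{\max})$. The silo forms the $d$ linear combinations of these integers whose coefficients are the entries of $\hat\Delta_s/h$. It sends their positions, and the helper rescales them, sums over the silos and adds the noise. The silo sees only positions and $Y$, so Theorem 1 gives $\eta$-security.

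The coefficients have magnitude at most $\lceil\Gamma\sqrt d\rceil$. Add this number to each of them, and correct for it with one more combination and $d$ subtractions. The coefficients are now nonnegative and have

$$\ell\le\Lambda+\log d+O(1)=O(\Lambda)$$

bits. We may take $\ell=\Theta(\Lambda)$ and apply Lemma 3.

Since $\Lambda=O(d+\log n)$, we have $\log(nd\ell)=O(\max\{n,d\})$. Since $\Lambda\ge\log(nd)$, we also have $\log(nd\ell)=O(\ell)$. The first term in Lemma 3 therefore dominates the other two, which gives the stated order of $G$. The silo's other messages are its counts and $d$ positions, which gives the bound on $B_0$. ∎

### A.6 Proof of Theorem 5

The rounding error in step 1 has Frobenius norm at most $1/2$. Hence

$$H_s\succeq\Delta_s^\top\Delta_s+\tfrac12I,\qquad (H_s)_{uu}\le2.$$

The first inequality implies $\Delta_sH_s^{-1}\Delta_s^\top\preceq I$, so step 3 is well defined. The two covariances add to $\tau^2I$. Given the inputs, the vectors $y_s$ are therefore independent, with laws $\mathcal N(\Delta_sw_s,\tau^2I)$. Their sum has law $\mathcal N(X,\sigma^2I)$.

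Replacing a one-dimensional density $f$ by its averages on cells of width $h$ changes it by at most $\frac h2\int|f'|$ in TV distance. For a Gaussian of variance $\tau^2$, this is at most $h/\tau$. There are $md$ coordinates and $h=\eta\tau/(md)$, so step 4 changes the output distribution by at most $\eta$.

Fix a silo $s$ and its input. Its view is a post-processing of the independent Gaussians $\hat w_s$ and $(y_{s'})_{s'\ne s}$. Their covariances do not depend on the other silos' inputs.

Now change the data of one user $u$ in the other silos. The mean of $\hat w_s$ moves by at most $1$, and only in coordinate $u$. This contributes at most $(H_s)_{uu}/\tau^2\le2/\tau^2$ to the squared Mahalanobis distance. The means of the other vectors $y_{s'}$ move by amounts whose norms sum to at most $2$, which contributes at most $4/\tau^2$. The Rényi divergence is therefore at most

$$\frac\alpha2\cdot\frac6{\tau^2}=\frac{3m\alpha}{\sigma^2}.$$

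Finally, $H_s$ takes $O(n^2\log(2n))$ bits. Each coordinate of $y_s$ has expected magnitude at most $n+\tau$. A prefix code for its cell index therefore has expected length $O(\log(nmd/\eta))$. Adding the counts gives the upload bound. ∎
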